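# Gromov–Monge maps without concavity: every cross-covariance is attained by a map

Claude

*Autonomous unpublished manuscript*

> *Un coup de dés jamais n'abolira le hasard.*
> – Stéphane Mallarmé

**Summary of the contributions**

The Gromov–Wasserstein (GW) problem with inner products sees a coupling only through its cross-covariance matrix. Vayer [1] used this to reduce it to linear transport, and obtained an optimal map under a rank hypothesis. Later works removed that hypothesis, but they rely on the concavity of the objective. This paper removes concavity as well.

- We show that if the source has a density and its dimension is at least that of the target, then *every* coupling is a limit of maps with exactly the same marginals and exactly the same cross-covariance (Theorem 2.1).
- We deduce that optimal maps exist for every lower semi-continuous function of the cross-covariance. This covers GW with arbitrary bilinear similarities, which need be neither positive nor symmetric (Theorem 3.1).
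- We obtain corresponding results for pseudo-Euclidean and hyperbolic spaces, and for analytic kernels on the source (Theorems 3.2 and 3.3).
- For inner products, we prove that the rank hypothesis of [1] always holds between densities, with a sharp lower bound on the smallest singular value (Theorem 4.1).

## 1 Introduction

Let $\mu\in\mathcal P_2(\mathbb R^p)$ and $\nu\in\mathcal P_2(\mathbb R^q)$ be probability measures with finite second moments. Their couplings form a convex set $\Pi(\mu,\nu)$, which is compact and metrizable for weak convergence. A coupling is *deterministic* if it has the form $(id\times T)\#\mu$. It is *invertible* if it also has the form $(S\times id)\#\nu$. The following question goes back to Sturm [2, Challenge 3.6] and is Problem 1 of [1].

**Problem 1.** Given similarities $c_{\mathcal X},c_{\mathcal Y}$, is
$$
\min_{\pi\in\Pi(\mu,\nu)}\iint |c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')|^2\,d\pi(x,y)\,d\pi(x',y') \tag{GW}
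$$
attained by a deterministic coupling?

**Known results.** We call $V_\pi=\int yx^T d\pi$ the (uncentered) cross-covariance of $\pi$. For inner products, (GW) amounts to maximizing $\|V_\pi\|_F$. Vayer [1, Theorem 4.2.1] rewrites it as
$$
\max_{\pi\in\Pi(\mu,\nu)}\ \max_{\|P\|_F=\sqrt p}\int\langle Px,y\rangle\,d\pi. \tag{MaxOT}
$$
He obtains an optimal map $\nabla u\circ P$, with $u$ convex, when $p\ge q$, $\mu$ has a density and some optimal $P$ is surjective [1, Theorem 4.2.3]. He asks when surjectivity holds, and whether the result extends to kernels [1, Section 4.3].

Dumont, Lacombe and Vialard [3] proved existence of an optimal map without surjectivity, for compact supports. For squared distances they obtained an optimal plan carried by two graphs. Sebbouh, Cuturi and Peyré [4] extended the first result to concave functions of $V_\pi$. Soubrier, Woollard, Warren and Dao Duc [5, Lemma 3] extended it to multilinear GW problems, under a concavity assumption. Huang, Sun and Yang [6] showed that for squared distances every optimal plan is deterministic when $p>q$, and that there may be no optimal map when $p=q$. Houry, Feydy and Vialard [7] extended the reduction to linear transport to costs of negative type.

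**The role of concavity.** All these problems minimize a concave function of $\pi$. Every solution of the problem linearized at an optimum is then again optimal [3, Section 1.1.2], so it suffices to find a Monge map for one linear cost. Concavity is lost for indefinite or non-symmetric similarities, such as those of Lorentzian geometry or of directed networks [8]. The reduction is lost with it.

**Example 1.1.** Take $\mu=\nu=\mathcal N(0,I_2)$, $c_{\mathcal X}=x_1x_1'-x_2x_2'$ and $c_{\mathcal Y}=\langle y,y'\rangle$. Then (GW) maximizes $\|V_\pi e_1\|^2-\|V_\pi e_2\|^2$, which is at most $1$. The value $1$ is attained by $Y=(X_1,\xi)$, with $\xi$ an independent standard Gaussian. The problem linearized at this plan maximizes $\int x_1y_1\,d\pi$, and the identity map solves it. Yet the identity has value $0$, like the product coupling.

We therefore look for a map which preserves the whole matrix $V_\pi$. The paper proceeds in four steps.

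(i) Section 2 states that such a map always exists.

(ii) Section 3 applies this to Problem 1 and discusses the assumptions.

(iii) Section 4 returns to inner products and to the surjectivity question.

(iv) After the conclusion, Section 6 gives the proof of the main theorem.

## 2 Couplings with a prescribed cross-covariance

The map $\pi\mapsto V_\pi$ is affine, and it is continuous on $\Pi(\mu,\nu)$ by uniform integrability. Hence the sets
$$
K=\{V_\pi:\pi\in\Pi(\mu,\nu)\},\qquad \Pi_V=\{\pi\in\Pi(\mu,\nu):V_\pi=V\}
$$
are convex and compact. We write $\pi_x$ for the conditional law of $y$ given $x$, and $\dim\rho$ for the dimension of the affine hull of the support of a measure $\rho$.

**Definition 2.1 (Regular measures).** For $k\ge1$, a measure on $\mathbb R^p$ is *$k$-regular* if it is a countable sum of measures, each absolutely continuous with respect to the volume of an embedded real-analytic submanifold of dimension at least $k$. For $k\le0$, every measure is $k$-regular.

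A measure with a density on $\mathbb R^p$ is $k$-regular for all $k\le p$. A $1$-regular measure has no atoms.

**Theorem 2.1 (Every cross-covariance is attained by a map).** *Let $\mu\in\mathcal P_2(\mathbb R^p)$, $\nu\in\mathcal P_2(\mathbb R^q)$ and $V\in K$. Suppose that $\mu$ is $q$-regular, for instance that $p\ge q$ and $\mu$ has a density.*

*(i) Deterministic couplings are dense in $\Pi_V$. In particular there is a Borel map $T$ with*
$$T\#\mu=\nu,\qquad \int T(x)x^T\,d\mu(x)=V.$$

*(ii) If $p=q$ and $\nu$ also has a density, invertible couplings are dense in $\Pi_V$.*

*(iii) If $V$ is an extreme point of $K$, then $\Pi_V$ consists of a single deterministic coupling.*

*More generally, let $s\ge0$ be an integer and suppose only that $\mu$ is $(q-s)$-regular.*

*(iv) The couplings with $\dim\pi_x\le s$ for $\mu$-a.e. $x$ are dense in $\Pi_V$.*

**Remark 2.1.** Without the constraint on $V_\pi$, the density of maps is classical for atomless $\mu$ [9]. It gives no attainment in (GW). When $\nu$ is finitely supported, the existence of $T$ follows from the Dvoretzky–Wald–Wolfowitz theorem [10]. When $\mu$ has a density and $V$ maximizes $\langle P,\cdot\rangle_F$ over $K$ for a surjective $P$, it follows from Brenier's theorem [11]. A density theorem in a similar spirit, for martingale couplings on the line, is due to Nutz, Wang and Zhang [12].

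**Remark 2.2.** The dimension count is optimal. Take $\mu=\mathcal N(0,I_{q-s})$, $\nu=\mathcal N(0,I_q)$ and $V=(I_{q-s}\ \ 0)^T$. Every coupling in $\Pi_V$ satisfies $\int(x_i-y_i)^2d\pi=0$ for $i\le q-s$, so $\dim\pi_x=s$.

**Idea of the proof.** If $V$ lies in the interior of $K$, the small error made by approximating a plan with a map can be corrected by Brouwer's theorem. On the boundary this only works if the approximating maps stay exactly in the smallest face of $K$ containing $V$. We cut the source into cells inside which mass can be recoupled freely without leaving that face. We then show that in each cell either $y$ is already determined, or $x$ is atomless and can itself supply the randomness.

Conditioning on the fibres of a rank-deficient matrix is the idea of [3], and we iterate it along a chain of faces. Successive optimization of several costs is a classical device for the Monge problem [13].

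## 3 Regularity of GW plans without concavity

### 3.1 The bilinear case

**Theorem 3.1 (Optimal maps for any function of the cross-covariance).** *Let $p\ge q$, let $\mu\in\mathcal P_2(\mathbb R^p)$ have a density, and let $\nu\in\mathcal P_2(\mathbb R^q)$. For every lower semi-continuous $\Phi:K\to\mathbb R\cup\{+\infty\}$, the minimum of $\Phi(V_\pi)$ is attained by a deterministic coupling. Every minimizer is a limit of deterministic minimizers, which can be taken invertible if $p=q$ and $\nu$ has a density.*

*In particular, this holds for (GW) with $c_{\mathcal X}=x^TAx'$ and $c_{\mathcal Y}=y^TBy'$, for all real square matrices $A$ and $B$.*

*Proof.* The function $\Phi$ attains its minimum on the compact set $K$. The minimizing couplings form the union of the sets $\Pi_V$ over the minimizers $V$ of $\Phi$. Apply Theorem 2.1 to each of them. For bilinear similarities, expanding the square shows that the GW cost equals a constant minus $2\langle A,V_\pi^TBV_\pi\rangle_F$. ∎

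The same expansion works for $m$-linear similarities integrated against $\pi^{\otimes m}$, where the cross term is a polynomial of degree $m$ in $V_\pi$. The concavity assumptions of [4, 5] are therefore not needed for the existence of an optimal map. Since $\Phi$ may be infinite, closed constraints on $V_\pi$ are also allowed.

### 3.2 The pseudo-Euclidean and hyperbolic cases

**Theorem 3.2.** *Let $\mu$ be absolutely continuous and $\nu$ arbitrary, in one of the following settings.*

*(a) The spaces are $\mathbb R^p$ and $\mathbb R^q$, fourth moments are finite, and*
$$c_{\mathcal X}=(x-x')^TA(x-x'),\qquad c_{\mathcal Y}=(y-y')^TB(y-y'),$$
*with $A,B$ symmetric of any signature.*

*(b) The spaces are the hyperboloids $\mathbb H^p\subset\mathbb R^{p+1}$ and $\mathbb H^q\subset\mathbb R^{q+1}$, ambient second moments are finite, and each similarity is the hyperbolic cosine of the geodesic distance.*

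*If $p>q$, then (GW) has a deterministic optimal plan. If $p=q$, and $B$ is definite in case (a), it has an optimal plan such that almost every $\pi_x$ is carried by at most two points.*

*Proof.* In case (a), lift the measures by $\hat x=(x,x^TAx)$ and $\hat y=(y,y^TBy)$. The similarities are bilinear in $(1,\hat x),(1,\hat x')$ and in $(1,\hat y),(1,\hat y')$. In case (b) they are already bilinear, since $\cosh d(x,x')=x_0x_0'-\sum_{i\ge1}x_ix_i'$.

In both cases the cost is a polynomial in the cross-covariance of a $p$-regular measure and a measure on $\mathbb R^{q+1}$. Apply Theorem 2.1(iv), with $s=0$ if $p>q$ and $s=1$ if $p=q$. A line meets a definite paraboloid, or $\mathbb H^q$, in at most two points. ∎

For $A$ and $B$ equal to the identity, these conclusions are due to [3, 6]. Two points cannot be reduced to one [6, Example 2.1].

### 3.3 Kernel similarities on the source

**Theorem 3.3.** *Let $p\ge q$, let $\mu$ have a density and compact support in an open set $\Omega\subset\mathbb R^p$, and let $\nu\in\mathcal P_2(\mathbb R^q)$. Take $c_{\mathcal Y}=\langle y,y'\rangle$ and*
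$$c_{\mathcal X}(x,x')=k(x,x')-\langle f(x),f(x')\rangle,$$
*where $k$ is a real-analytic positive semi-definite kernel on $\Omega$ and $f:\Omega\to\mathbb R^n$ is real-analytic. Then (GW) has a deterministic optimal plan, and every optimal plan is a limit of such plans.*

*Proof.* Put $Q(\pi,\pi')=\iint k(x,x')\langle y,y'\rangle\,d\pi\,d\pi'$. This is a positive semi-definite form on signed measures. Problem (GW) maximizes the continuous function
$$Q(\pi,\pi)-\Big\|\int yf(x)^Td\pi\Big\|_F^2.$$
Let $\pi$ be a maximizer and set $F(x)=\int k(x,x')y'\,d\pi(x',y')$. This function is analytic, because $k$ extends holomorphically near the compact set $\{x\}\times\operatorname{supp}\mu$. The image of $\mu$ under $x\mapsto(x,F(x),f(x))$ is therefore $p$-regular.

Applied to this image, Theorem 2.1 gives deterministic $\pi_j\to\pi$ which preserve $\int yf^Td\pi$ and $\int yF^Td\pi$. Taking the trace of the latter gives $Q(\pi_j,\pi)=Q(\pi,\pi)$. Hence
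$$Q(\pi_j,\pi_j)=Q(\pi,\pi)+Q(\pi_j-\pi,\pi_j-\pi)\ge Q(\pi,\pi),$$
and each $\pi_j$ is optimal. ∎

The theorem covers Gaussian kernels and all symmetric polynomial similarities on the source. Neither of its assumptions on $c_{\mathcal X}$ can be dropped.

**Example 3.1 (A negative part of infinite rank).** Take $c_{\mathcal X}=-e^{-\|x-x'\|^2}$, $q=1$, and $\nu\neq\delta_0$ centered. The Gaussian kernel is strictly positive definite on signed measures, so the optimal plans are exactly those with $\mathbb E[Y|X]=0$. None of them is deterministic.

**Example 3.2 (A $C^\infty$ kernel).** Let $\mu$ be uniform on a compact, totally disconnected set $C\subset\mathbb R^2$ of positive area. Choose functions $\chi_j\in C_c^\infty(\mathbb R^2)$ which take only the values $0,1$ on $C$ and separate its points. Choose $\epsilon_j>0$ with $\epsilon_{j+1}\le\epsilon_j/3$ and $\epsilon_j\|\chi_j\|_{C^j}\le2^{-j}$. Then $\phi=\sum_j\epsilon_j\chi_j$ is smooth, and injective on $C$.

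Take $c_{\mathcal X}=\phi(x)\phi(x')$, $c_{\mathcal Y}=\langle y,y'\rangle$ and $\nu=(\phi\#\mu)\otimes\frac12(\delta_{-\epsilon}+\delta_\epsilon)$, where $0<\epsilon^2<M:=\int\phi^2d\mu$. By Bessel's inequality, every coupling satisfies
$$\mathbb E[\phi(X)Y_1]^2+\mathbb E[\phi(X)Y_2]^2\le M^2,$$
with equality exactly when $\phi(X)=Y_1$ or $\phi(X)=-Y_1$ almost surely. Equality is attainable. So under any optimal plan $X$ is a function of $Y_1$, and $Y_2$ is independent of $X$. There is no optimal map.

## 4 The inner product case: surjectivity

If $\mu$ has a density $\rho$ with $\sqrt\rho\in H^1$, its Fisher information matrix is $I(\mu)=4\int\nabla\sqrt\rho\,(\nabla\sqrt\rho)^T dx$.

**Theorem 4.1 (The optimal alignment is surjective).** *Let $p\ge q$, and let $\mu\in\mathcal P_2(\mathbb R^p)$ and $\nu\in\mathcal P_2(\mathbb R^q)$ have densities. For every solution $(\pi,P)$ of (MaxOT), the matrix $P$ is surjective and $\pi=(id\times\nabla u\circ P)\#\mu$ with $u$ convex.*

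*If the Fisher information matrices are finite, with eigenvalues $\alpha_1\le\dots\le\alpha_p$ and $\beta_1\le\dots\le\beta_q$, then the smallest singular value of $V_\pi$ satisfies*
$$\sigma_q(V_\pi)\ge(\alpha_q\beta_q)^{-1/2}.$$
*Equality is attained for every pair of centered non-degenerate Gaussians.*

> **Memo 4.1 (Maximal covariance on the line).** For $a,b\in\mathcal P_2(\mathbb R)$, let $C(a,b)$ be the covariance of their increasing coupling. It is the largest possible covariance, and it is positive unless $a$ or $b$ is a Dirac mass.
>
> Let $h$ denote differential entropy minus that of $\mathcal N=\mathcal N(0,1)$. For centered $a,b$, Fathi [14] proved $W_2^2(a,b)\le2\,\mathrm{KL}(a|\mathcal N)+2\,\mathrm{KL}(b|\mathcal N)$, which reads $C(a,b)\ge1+h(a)+h(b)$. Stam's inequality [15] is $h(a)\ge-\frac12\log I(a)$. Centering, and dilating $a$ so that $I(a)I(b)=1$, we get the scale-invariant bound
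> $$C(a,b)\ge(I(a)I(b))^{-1/2}.$$

*Proof of Theorem 4.1.* The plan $\pi$ maximizes $\|V_\pi\|_F$. Split off the last term of the singular value decomposition:
$$V_\pi=W+\sigma vw^T,\qquad \sigma=\sigma_q(V_\pi),\quad W^Tv=0,\quad \operatorname{rank}W<q.$$
Take a unit vector $e\in\ker W$. For $(X,Y)\sim\pi$, write $X=X'+\xi e$ and $Y=Y'+\eta v$, with $X'\perp e$ and $Y'\perp v$. Let $a$ be the law of $\xi$ given $X'$, let $b$ be the law of $\eta$ given $Y'$, and let $\check b$ be the reflection of $b$.

Keep the law of $(X',Y')$, and redraw $(\xi,\eta)$ from the increasing or the decreasing coupling of $a$ and $b$. This gives $\pi^\pm\in\Pi(\mu,\nu)$. Since $\langle WX,Y\rangle=\langle WX',Y'\rangle$, we have $\langle W,V_{\pi^\pm}\rangle_F=\|W\|_F^2$. By optimality of $\pi$,
$$
(v^TV_{\pi^\pm}e)^2\le\|V_{\pi^\pm}-W\|_F^2=\|V_{\pi^\pm}\|_F^2-\|W\|_F^2\le\sigma^2 .
$$
Therefore
$$
2\sigma\ge v^T(V_{\pi^+}-V_{\pi^-})e=\mathbb E\big[C(a,b)+C(a,\check b)\big]. \tag{1}
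$$
The laws $a,b$ have densities almost surely, so $\sigma>0$. By Cauchy–Schwarz, $P=\sqrt p\,V_\pi/\|V_\pi\|_F$, which is thus surjective. Hence $P\#\mu$ has a density. The law of $(PX,Y)$ is an optimal quadratic coupling, and Brenier's theorem [11] gives $Y=\nabla u(PX)$.

For the bound, note that $\dim\ker W\ge p-q+1$, so we may choose $e$ with $e^TI(\mu)e\le\alpha_q$. By Fubini,
$$\mathbb E I(a)=e^TI(\mu)e\le\alpha_q,\qquad \mathbb EI(b)=v^TI(\nu)v\le\beta_q.$$
Now (1), Memo 4.1 and Jensen's inequality give $\sigma\ge\mathbb E(I(a)I(b))^{-1/2}\ge(\alpha_q\beta_q)^{-1/2}$.

For centered Gaussians, the linear map matching the ordered principal components is optimal [16]. Fisher information is then the inverse covariance, so the singular values of the corresponding $V_\pi$ are $(\alpha_i\beta_i)^{-1/2}$, for $i\le q$. ∎

## 5 Conclusion: perspectives and open questions

The existence of optimal maps in the inner product case does not depend on the shape of the objective. It comes from the fact that maps and couplings produce the same cross-covariances. Strict concavity adds that *every* optimal plan is a map, since optimal matrices are then extreme in $K$ and Theorem 2.1(iii) applies.

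Our proof uses moments that are linear in the target variable. We have not treated general nonlinear moments of $y$, which would be needed for higher exponents in (GW). The maps we construct are only Borel, and we do not address the uniqueness question of [1].

## 6 Proofs of claims

Throughout this section $\mu$ is $(q-s)$-regular and $V\in K$ is fixed.

> **Memo 6.1 (Standard tools).** Consider a continuous nonnegative transport cost with finite optimal value. The support of an optimal plan is cyclically monotone [17, Theorem 1.38]. Optimal plans can be chosen measurably along a measurable family of marginals [18, Corollary 5.22].
>
> For a probability kernel $h\mapsto\kappa_h$ with values in $\mathcal P(\mathbb R^q)$, there is a jointly measurable $S$ such that $S(h,\cdot)$ pushes the uniform law on $[0,1]$ to $\kappa_h$ [19, Lemma 3.22].

### 6.1 One conditioning step

Let $E$ be a Euclidean space. A set $\Gamma\subset E\times E$ is *monotone* if $\langle z-z',y-y'\rangle\ge0$ for all $(z,y),(z',y')\in\Gamma$. Write $\Gamma(z)=\{y:(z,y)\in\Gamma\}$. The first lemma is a variant of classical facts on monotone maps [20].

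**Lemma 6.1.** *Let $\Gamma$ be monotone and let $N\subset E$ be a $C^1$ submanifold of dimension $r$. For almost every $z\in N$, the set $\Gamma(z)$ lies in an affine subspace of dimension $\dim E-r$.*

*Proof.* Assume $r\ge1$. For $a,b$ in a countable dense subset of $E$ and rational $\epsilon>0$, let $C_{a,b,\epsilon}$ be the closure of the set of $z$ such that $\Gamma(z)$ meets both $B(a,\epsilon)$ and $B(b,\epsilon)$. Using monotonicity twice,
$$|\langle z-z',a-b\rangle|\le2\epsilon\|z-z'\|\qquad\text{for }z,z'\in C_{a,b,\epsilon}.$$
Almost every $z\in N$ is a density point, within $N$, of each of these countably many sets that contains it. At such a point, every unit vector $\tau\in T_zN$ is a limit of secant directions of the set, so $|\langle\tau,a-b\rangle|\le2\epsilon$.

Given $y,y'\in\Gamma(z)$, choose $a,b$ within $\epsilon$ of them. Then $|\langle\tau,y-y'\rangle|\le4\epsilon$. Letting $\epsilon\to0$ gives $y-y'\perp T_zN$. ∎

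The next lemma says that conditioning costs the target at least as many dimensions as it costs the source.

**Lemma 6.2.** *Let $(X,Y)$ be a random pair in $\mathbb R^p\times\mathbb R^q$. Let $E$ be the direction of the affine hull of the law of $Y$, let $d=\dim E$, and let $L:\mathbb R^p\to E$ be linear. Suppose that the law of $X$ is $(d-s)$-regular and that the law of $(LX,Y)$ has monotone support. Then, for almost every value $z$ of $LX$, the law of $X$ given $LX=z$ is $(d(z)-s)$-regular, where $d(z)$ is the dimension of the law of $Y$ given $LX=z$.*

*Proof.* Since $d(z)\le d$, we may assume $d>s$. Translate $Y$ so that it lies in $E$. Write the law of $X$ as $\sum_j\rho_j$, with $\rho_j$ absolutely continuous on a connected analytic submanifold $N_j$ of dimension $n_j\ge d-s$.

By analyticity, the differential of $L|_{N_j}$ has its maximal rank $r_j$ outside a closed null set. We discard this set and subdivide countably. By the constant rank theorem, we may then assume that $L(N_j)$ is a submanifold and that $L:N_j\to L(N_j)$ is, in analytic coordinates, the projection $(0,1)^{n_j}\to(0,1)^{r_j}$.

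By Fubini, $\zeta_j=L\#\rho_j$ is absolutely continuous on $L(N_j)$. Likewise, the conditional laws $\rho_{j,z}$ are absolutely continuous on the fibres, which are analytic submanifolds of dimension $n_j-r_j$. Lemma 6.1, applied to the support of the law of $(LX,Y)$, gives
$$d(z)-s\le d-r_j-s\le n_j-r_j\qquad\text{for }\zeta_j\text{-a.e. }z.$$
So $\rho_{j,z}$ is $(d(z)-s)$-regular for $\zeta_j$-a.e. $z$. Finally, with $\zeta=\sum_j\zeta_j$, the law of $X$ given $LX=z$ is $\sum_j\frac{d\zeta_j}{d\zeta}(z)\,\rho_{j,z}$. ∎

### 6.2 Conditioning along a chain of faces

Put $K_0=K$. If $V$ is not in the relative interior of $K_l$, choose $P_{l+1}$ such that $\langle P_{l+1},\cdot\rangle_F$ is non-constant on $K_l$ and maximal at $V$. Let $K_{l+1}$ be the set of its maximizers in $K_l$. The dimension drops at each step, so we reach a set $K_m$ which has $V$ in its relative interior. By construction,
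$$
K_l=\{V'\in K:\ \langle P_i,V'\rangle_F=\langle P_i,V\rangle_F\ \text{ for all } i\le l\}. \tag{2}
$$

**Proposition 6.1.** *Let $\gamma\in\Pi(\mu,\nu)$ satisfy $V_\gamma\in K_m$. There is a Borel map $G:\mathbb R^p\to\mathbb R^{qm}$ with the following properties, where $\mu_g,\nu_g$ denote the laws of $x$ and $y$ under $\gamma$ given $G(x)=g$.*

*(a) For almost every $g$, either $\mu_g$ is atomless or $\dim\nu_g\le s$.*

*(b) Let $\gamma',\gamma''\in\Pi(\mu,\nu)$, with $\gamma'\ll\gamma$ and $V_{\gamma'}\in K_m$. If $(G(x),y)$ has the same law under $\gamma'$ and $\gamma''$, then $V_{\gamma''}\in K_m$.*

*Proof.* Let $G_0$ be constant. Given $G_l$, consider the law of $y$ under $\gamma$ conditionally on $G_l$. Let $b_l(x)$ be its mean, and let $R_l(x)$ be the orthogonal projector onto the range of its covariance matrix. Both are Borel functions of $G_l(x)$. Define
$$Z_{l+1}(x)=R_l(x)P_{l+1}x,\qquad G_{l+1}=(Z_1,\dots,Z_{l+1}),\qquad G=G_m.$$

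*Proof of (b).* We prove more. For $k\le m$, if $(G_k(x),y)$ has the same law under $\gamma'$ and $\gamma''$, then $V_{\gamma''}\in K_k$.

Let $l<k$. The relation $(I-R_l(x))(y-b_l(x))=0$ holds $\gamma$-a.e., hence $\gamma'$-a.e. It involves only $(G_k(x),y)$, so it also holds $\gamma''$-a.e. Under both plans, therefore,
$$
\langle P_{l+1}x,y\rangle=\langle Z_{l+1}(x),y\rangle+\langle P_{l+1}x,(I-R_l(x))b_l(x)\rangle .
$$
Both terms on the right are bounded by $\|P_{l+1}\|\|x\|\|y\|$, so they are integrable. The first is a function of $(G_k(x),y)$, and the second is a function of $x$. Each has the same integral under $\gamma'$ and $\gamma''$, and the claim follows from (2).

*Proof of (a).* Fix $l<m$, and let $\gamma^l_g$ be $\gamma$ conditioned on $G_l=g$. Choose measurably a coupling of the two marginals of $\gamma_g^l$ which minimizes $\int\|P_{l+1}x-y\|^2$, or equivalently maximizes $\int\langle P_{l+1}x,y\rangle$. Let $\gamma''$ be the mixture of these couplings over $g$.

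The pair $(G_l(x),y)$ has the same law under $\gamma$ and $\gamma''$, so $V_{\gamma''}\in K_l$ by the claim above. But $V_\gamma$ maximizes $\langle P_{l+1},\cdot\rangle_F$ over $K_l$. Hence $\gamma^l_g$ is itself optimal for almost every $g$, and on its support
$$\langle P_{l+1}(x-x'),y-y'\rangle\ge0.$$
Let $R$ be the value of $R_l$ on $\{G_l=g\}$. The vector $y-y'$ lies in its range, so we may replace $P_{l+1}$ by $L=RP_{l+1}$ in this inequality. Thus the law of $(Lx,y)$ under $\gamma^l_g$ has monotone support.

Call a coupling *good* if its first marginal is $(d-s)$-regular, where $d$ is the dimension of its second marginal. The plan $\gamma$ is good. By Lemma 6.2, for almost every $g$, if $\gamma^l_g$ is good then so is $\gamma^{l+1}_{(g,z)}$ for almost every $z$ given $g$.

Consequently, for almost every $z_1$, almost every $z_2$ given $z_1$, and so on, the plan $\gamma^m_{(z_1,\dots,z_m)}$ is good. A good plan satisfies the alternative in (a). That alternative defines a Borel set of $g$: it says that $\mu_g\otimes\mu_g$ vanishes on the diagonal, or that the covariance of $\nu_g$ has rank at most $s$. Fubini's theorem now gives (a). ∎

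### 6.3 Proof of Theorem 2.1 (i) and (iv) – Density

Statement (i) is the case $s=0$ of (iv). Fix $\pi\in\Pi_V$ and $t\in(0,1)$.

*Step 1: a simplex of plans near $\pi$.* Let $k=\dim K_m$. Since $V$ is in the relative interior of $K_m$, there are couplings $\tilde\pi^0,\dots,\tilde\pi^k$ whose cross-covariances are affinely independent points of $K_m$ with barycenter $V$. The couplings $\pi^j=(1-t)\pi+t\tilde\pi^j$ have the same property.

For $\lambda$ in the probability simplex $\Sigma\subset\mathbb R^{k+1}$, put $\pi^\lambda=\sum_j\lambda_j\pi^j$. Every $\pi^\lambda$ is within $2t$ of $\pi$ in total variation. Let $\lambda^*$ be the center of $\Sigma$ and let $\gamma=\pi^{\lambda^*}$. Then $V_\gamma=V$, and $\pi^\lambda\ll\gamma$ for all $\lambda$. Let $G$ be given by Proposition 6.1 for $\gamma$, and set
$$D=\{x:\mu_{G(x)}\text{ is atomless}\}.$$

*Step 2: extracting randomness from $x$.* Fix $\delta>0$ and put $H(x)=(G(x),\lfloor x/\delta\rfloor)$, with the integer part taken coordinatewise. On $D$ the conditional laws of $\mu$ given $H$ are still atomless, because we have only added a countable partition.

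Take a Borel injection $\iota:\mathbb R^p\to\mathbb R$, and apply to $\iota(x)$ its conditional distribution function given $H(x)$. On $D$, the result is uniform on $[0,1]$ conditionally on $H$. Its odd and even binary digits define Borel functions $U(x)$ and $U'(x)$. On $D$, conditionally on $H$, these are independent and uniform.

Let $\kappa^j_h$ be the law of $y$ under $\pi^j$ given $H(x)=h$, and represent it by $S_j(h,\cdot)$ as in Memo 6.1. Cut $[0,1)$ into consecutive intervals $J_0(\lambda),\dots,J_k(\lambda)$ of lengths $\lambda_0,\dots,\lambda_k$. Define a plan $\gamma^\lambda$ with first marginal $\mu$ by
$$
\gamma^\lambda_x=\begin{cases}\delta_{S_j(H(x),U'(x))}&\text{if }x\in D\text{ and }U(x)\in J_j(\lambda),\\[2pt] \sum_j\lambda_j\kappa^j_{H(x)}&\text{if }x\notin D.\end{cases}
$$
The set $D$ is determined by $H$, and in both cases the law of $y$ given $H=h$ is $\sum_j\lambda_j\kappa_h^j$. So $(H(x),y)$ has the same law under $\gamma^\lambda$ and $\pi^\lambda$. This has three consequences.

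- We have $\gamma^\lambda\in\Pi(\mu,\nu)$, and $V_{\gamma^\lambda}\in K_m$ by Proposition 6.1(b).
- The point $y$ lies in the affine hull of $\nu_{G(x)}$ almost everywhere for $\gamma$, hence for $\pi^\lambda$, hence for $\gamma^\lambda$. By Proposition 6.1(a), $\dim\gamma^\lambda_x\le s$ almost everywhere outside $D$. On $D$ this dimension is $0$.
- The plans $\gamma^\lambda$ and $\pi^\lambda$ can be glued along $(H(x),y)$, so that they share $y$ and their source points lie in the same cube of side $\delta$. Hence
$$
W_1(\gamma^\lambda,\pi^\lambda)\le\sqrt p\,\delta,\qquad \|V_{\gamma^\lambda}-V_{\pi^\lambda}\|_F\le\sqrt p\,\delta\int\|y\|\,d\nu. \tag{3}
$$

*Step 3: correcting the error.* The map $\lambda\mapsto V_{\gamma^\lambda}$ is continuous. Indeed, the complement of $D$ contributes a term affine in $\lambda$, and $D$ contributes
$$\sum_j\int_D\mathbf 1_{J_j(\lambda)}(U)\,S_j(H,U')\,x^T\,d\mu .$$
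Dominated convergence applies, since on $D$ the law of $U$ has no atoms and each $S_j(H,U')$ is square integrable.

Since $V_{\gamma^\lambda}\in K_m$, it has barycentric coordinates $\Theta(\lambda)\in\mathbb R^{k+1}$ with respect to $V_{\pi^0},\dots,V_{\pi^k}$. These sum to $1$ and depend continuously on $\lambda$. By (3), $\|\Theta(\lambda)-\lambda\|\le C\delta$, with $C$ independent of $\lambda$ and $\delta$. For small $\delta$, the continuous map
$$\lambda\mapsto\lambda^*+\lambda-\Theta(\lambda)$$
therefore sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point $\lambda$. There $\Theta(\lambda)=\lambda^*$, that is, $V_{\gamma^\lambda}=V$.

We have found $\gamma^\lambda\in\Pi_V$ with $\dim\gamma_x^\lambda\le s$ almost everywhere. By Step 1 and (3), it lies in any given weak neighborhood of $\pi$ once $t$, and then $\delta$, are small enough. ∎

### 6.4 Proof of Theorem 2.1 (ii) and (iii) – Invertibility and extreme points

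*(ii)* Consider
$$\omega(\pi)=\inf_{f\in C_b(\mathbb R^p,\mathbb R^q)}\int\min(1,\|y-f(x)\|)\,d\pi .$$
If $\pi$ is deterministic, then $\omega(\pi)=0$ by Lusin's theorem. Conversely, if $\omega(\pi)=0$, then $y$ is a limit in probability of functions of $x$, so $\pi$ is deterministic.

As an infimum of continuous functions, $\omega$ is upper semi-continuous. Deterministic couplings thus form the $G_\delta$ subset $\bigcap_n\{\omega<1/n\}$ of the compact metrizable space $\Pi_V$, and this subset is dense by (i). Exchanging $\mu$ and $\nu$, the same holds for couplings of the form $(S\times id)\#\nu$. By Baire's theorem, the intersection of the two sets is dense.

*(iii)* Here $s=0$. The point $V$ is extreme in $K$ and lies in the relative interior of $K_m$, so $K_m=\{V\}$. Apply Proposition 6.1 to any $\gamma\in\Pi_V$. By (b), every mixture over $g$ of couplings of $\mu_g$ and $\nu_g$ has cross-covariance $V$.

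Fix coordinates $i,j$. Compare the mixture of the product couplings with a mixture of couplings maximizing $\int x_iy_j$. Since their cross-covariances agree, the maximal covariance of $x_i$ and $y_j$ between $\mu_g$ and $\nu_g$ vanishes for almost every $g$. This holds for all $i,j$, so by Memo 4.1 one of $\mu_g,\nu_g$ is a Dirac mass. By (a), $\nu_g$ is a Dirac mass in either case. Hence $y$ is a function of $G(x)$, and $\gamma$ is deterministic.

Every element of the convex set $\Pi_V$ is thus deterministic. The midpoint of two distinct deterministic couplings is not deterministic, so $\Pi_V$ is a single point. ∎
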